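# With Label Noise, the Representation Dimension Governs Bayesian Learning from a Fixed Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Haussler, Kearns and Schapire showed that, without noise, Bayesian learning from any nondegenerate prior obeys a worst-case bound in terms of the VC dimension. We determine what replaces this bound when labels are flipped at a known constant rate. The instance space is countable, and the prior may be tailored to the concept class but not to the instance distribution.

The controlling parameter is the *representation dimension* $R$, which also characterizes learning with pure differential privacy. For every class and sample size we find, up to constant factors and an additive constant, the least worst-case cumulative excess log loss of any prior on conditional probability functions. With the correct noise model and the best prior, the Bayes algorithm needs $\Theta(R+1)$ examples to reach a fixed small error. This is $\Theta(N^2)$ for perceptrons on $N$ Boolean inputs, where $O(N)$ examples suffice otherwise. It is infinite for thresholds on the natural numbers. Finally, for any class of conditional probabilities bounded away from 0 and 1, some prior has uniformly vanishing average squared error if and only if some prior satisfies a uniform prior mass condition.

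## 1 Introduction

A learner observes instances drawn from an unknown distribution $D$. They are labeled by an unknown concept $f$ from a known class $\mathcal F$, and each label is flipped independently with probability $\eta$. A Bayesian learner starts with a prior over the ways in which labels may depend on instances, and predicts from the posterior. How well can such a learner be guaranteed to do?

For $\eta=0$, Haussler, Kearns and Schapire [9, Section 10] gave a reassuring answer. Suppose the prior on $\mathcal F$ gives positive mass to every realizable sample. Then, whatever $f$ and $D$ are, the Bayes and Gibbs algorithms have mistake probability $O((d/m)\log(m/d))$ after $m\ge 2d$ examples, where $d$ is the VC dimension. This result connects their average-case theory to the worst-case one. The first extension proposed in their conclusions is to noisy labels.

We show that the connection does not survive noise, even if the prior is chosen as well as possible and may lie outside $\mathcal F$. Noise does little harm to learning itself: empirical error minimization still achieves $O((d/m)\log(m/d))$ [15]. For a Bayesian learner, however, $d$ is replaced by the representation dimension of Beimel, Nissim and Stemmer [3], which can be infinite when $d=1$.

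It is essential that the prior does not depend on $D$ or on the observed instances. When $D$ is known, Bayes mixtures attain the minimax log loss [8], which is governed by metric entropy [10]. Our lower bounds also do not apply to generative models that couple the labeling rule to a model of $D$. They concern the usual conditional models, in which the instances are treated as given.

Several earlier results are close to ours. Prior mass near the target is the classical *sufficient* condition for good Bayesian performance [2,6,17], and our upper bounds use it in the standard way. Sampling from a posterior with bounded likelihood ratios is differentially private [18]. Together with [3], this already gives a representation dimension lower bound for the Gibbs algorithm. Livni and Moran [13] showed that PAC-Bayes bounds cannot explain the learning of thresholds. Moran, Schefler and Shafer [16] related pure privacy to learners whose output stays close to a fixed prior.

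Those arguments require a randomized output that reveals little about the sample. The Bayes algorithm has no such property. It takes a majority vote, so an arbitrarily small asymmetry in the posterior can decide its prediction. Nor does a general Bayesian model have bounded likelihood ratios. Our main device for overcoming both difficulties is to use distributions under which *instances recur*. A learner that must predict correctly on an instance it has just seen mislabeled cannot rely on a narrow majority. A learner that must predict two labels of one instance needs a posterior of small variance.

Other work on Bayesian prediction with noise concerns misspecification and overfitting [7,20]. Our lower bounds hold when the noise model is correct, and they hold for every prior.

## 2 Summary of results

Section 3 fixes notation, and Section 4 introduces the representation dimension $R$ and its version $R_\epsilon$ at accuracy $\epsilon$.

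In Section 5 we characterize the cumulative excess log loss of the best prior. Up to constants it is $\inf_\epsilon\{R_\epsilon+\epsilon m\}$. The lower bound allows arbitrary priors on conditional probability functions, including those with unknown or instance-dependent noise rates.

In Sections 6 and 7 we turn to mistakes. With the correct noise model, one prior makes $O((R+1)\ln(2+m/(R+1)))$ expected mistakes in $m$ trials, for all $m$. Every such prior has worst-case mistake probability at least $\min\{c,(cR-1)/m\}$ after $m\ge2$ examples. The lower bound extends to posteriors of lower temperature.

Section 8 evaluates these bounds for thresholds and perceptrons. Section 9 treats arbitrary classes of probabilistic concepts bounded away from 0 and 1, and proves a converse to the prior mass condition under squared loss. The longer half of that proof is in the Appendix.

## 3 Notational conventions

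The instance space $X$ is finite or countable, and $\mathcal F\subseteq\{0,1\}^X$ is nonempty. Fix $\eta\in(0,1/2)$ and put
$$\gamma=1-2\eta,\qquad \beta_0=\ln\frac{1-\eta}{\eta}.$$
The letters $c,C$ denote positive constants depending only on $\eta$. We write $\mathrm{KL}$ for relative entropy in nats, identifying a number in $[0,1]$ with a Bernoulli distribution.

For a hypothesis $h\in\{0,1\}^X$ let $h^\eta=\eta+\gamma h$. An example is a pair $(x,y)$ with $x\sim D$ and $\Pr[y=1\mid x]=f^\eta(x)$. A sample $S_m$ consists of $m$ independent examples.

A *prior* $\mathcal P$ is any Borel probability measure on $[0,1]^X$. Each $p\in[0,1]^X$ gives the labels of a sample $S$ the likelihood
$$L_p(S)=\prod_{(x,y)\in S}p(x)^y(1-p(x))^{1-y}.$$
The posterior is $\mathcal P_S(dp)\propto L_p(S)\mathcal P(dp)$, and the predicted probability is $\hat p_S(x)=\int p(x)\,d\mathcal P_S$. When the posterior is undefined we charge the largest possible loss.

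The *excess information* is the expected cumulative log loss, less the part due to the noise itself:
$$I_m(\mathcal P;f,D)=\sum_{n=0}^{m-1}\mathbf E\,\mathrm{KL}\big(f^\eta(x)\,\|\,\hat p_{S_n}(x)\big)=\mathbf E\ln\frac{L_{f^\eta}(S_m)}{\int L_p(S_m)\,d\mathcal P}.$$

A *$\beta$-prior* is a distribution on arbitrary hypotheses $h\in\{0,1\}^X$, combined with the assumed noise rate $1/(1+e^\beta)$. Its posterior multiplies the weight of $h$ by $e^{-\beta}$ for each label that $h$ contradicts. Thus $\beta$ is an inverse temperature, and $\beta=\beta_0$ is the correct noise model.

Given a $\beta$-prior, the Gibbs algorithm predicts with a hypothesis drawn from the posterior. The Bayes algorithm takes the posterior majority, using a fair coin for ties. We write $\mathrm{Gibbs}_m$ and $\mathrm{Bayes}_m$ for the probabilities that the prediction after $m$ examples differs from $f(x)$. The excess error against the noisy label is $\gamma$ times this probability. Since a majority can err only if half the posterior does, $\mathrm{Bayes}_m\le2\,\mathrm{Gibbs}_m$.

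## 4 The representation dimension

Define
$$R_\epsilon=\inf_{\mathcal W}\ \sup_{f\in\mathcal F,\,D}\ \ln\frac1{\mathcal W\{h:D(h\ne f)\le\epsilon\}},\qquad R=R_{1/4},$$
where $\mathcal W$ ranges over distributions on $\{0,1\}^X$. The definition in [3] uses a random finite set of hypotheses. It agrees with $R$ up to an additive constant: draw $O(e^R)$ hypotheses from $\mathcal W$, or conversely choose a random member of the set.

Accuracy can be improved by boosting [3,5]. We include the short argument.

**Lemma 1.** *Let $0<\alpha<1$. Suppose that $\mathcal W\{h:D(h\ne f)\le(1-\alpha)/2\}\ge e^{-K}$ for all $f\in\mathcal F$ and all $D$. Then, for all $f$ and $D$, the majority of $t$ independent draws from $\mathcal W$ has error at most $e^{-\alpha^2t/2}$ with probability at least $e^{-Kt}$.*

**Proof.** Let $s_i(x)$ be $1$ if the $i$th draw is correct on $x$, and $-1$ otherwise. Let $\tanh\lambda=\alpha$ and $D_i\propto D\exp(-\lambda\sum_{j<i}s_j)$. Given the earlier draws, with probability at least $e^{-K}$ we have $\mathbf E_{D_i}s_i\ge\alpha$, and hence $\mathbf E_{D_i}e^{-\lambda s_i}\le\sqrt{1-\alpha^2}$. If this happens in every round, the error is at most $\mathbf E_D\exp(-\lambda\sum_i s_i)\le(1-\alpha^2)^{t/2}$. ∎

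Suppose $R<\infty$. Apply the lemma with $\alpha=1/2$, $K=R+1$ and $t=6j$, and mix the resulting distributions with weights $2^{-j}$. This gives a single $\mathcal W^*$ such that, for all $f$, $D$ and $j\ge1$,
$$\mathcal W^*\{h:D(h\ne f)\le2^{-j}\}\ge e^{-7j(R+1)}.\tag{1}$$

To evaluate $R$ we shall use
$$L/8\le R\le\ln|\mathcal F|,\tag{2}$$
where $L$ is the Littlestone dimension [12]. The upper bound comes from the uniform distribution on $\mathcal F$. The lower bound is due, up to its constant, to Feldman and Xiao [4]. To see it, take a random path in a shattered tree of depth $L$, let $f$ realize the path, and let $D$ be uniform on its instances. Any fixed $h$ errs on a Binomial$(L,1/2)$ number of them. So its error is at most $1/4$ with probability at most $e^{-L/8}$.

## 5 Characterizing the excess information

Put
$$\Psi_m=1+\inf_{\epsilon>0}\{R_\epsilon+\epsilon m\}.$$
Note that $1+\min\{R,m/4\}\le\Psi_m\le1+m$.

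**Theorem 2.** *For every $\mathcal F$ and every $m\ge1$,*
$$c\,\Psi_m\ \le\ 1+\inf_{\mathcal P}\sup_{f\in\mathcal F,\,D}I_m(\mathcal P;f,D)\ \le\ C\,\Psi_m.$$
*The infimum is over all priors on $[0,1]^X$. The upper bound is achieved by a $\beta_0$-prior.*

**Proof.** The upper bound is Barron's argument [2]. Let $\mathcal P$ be a $\beta_0$-prior and let $B=\{h:D(h\ne f)\le\epsilon\}$. Restrict the integral defining $I_m$ to $B$ and apply Jensen's inequality. Since $\mathrm{KL}(\eta\|1-\eta)=\gamma\beta_0$, we obtain
$$I_m(\mathcal P;f,D)\le\ln\frac1{\mathcal P(B)}+\gamma\beta_0\,\epsilon m.\tag{3}$$
Now optimize over $\mathcal P$ and $\epsilon$.

For the lower bound, suppose that $I_m(\mathcal P;f,D)\le M<\infty$ for all $f$ and $D$. We may assume $m\ge8$. Let $\mathcal W$ be the distribution obtained by drawing three functions independently from $\mathcal P$, rounding each at $1/2$, and taking the majority. We show that $\mathcal W$ witnesses $\Psi_m\le C(M+1)$. Fix $f$ and $D$, and write $g=f^\eta$.

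*Labeling each instance twice.* For a sequence of instances $\mathbf x$, let $K(\mathbf x)$ be the relative entropy of the true law of its labels with respect to their law under the Bayesian model. This quantity is nonnegative and symmetric in the instances. It cannot increase when an instance is deleted, and $I_m=\mathbf E K(x_1,\dots,x_m)$.

Let $k=\lfloor m/8\rfloor$ and $s=\lceil k/2\rceil\ge m/32$. Draw $z_1,\dots,z_k$ independently from $D$. Sample $m$ times from their empirical distribution by choosing uniform indices.

Each index is chosen $\mu=m/k\ge8$ times on average. By Chebyshev's inequality it is chosen at most once with probability at most $\mu/(\mu-1)^2<1/4$. So with probability at least $1/2$, at least $s$ indices are chosen twice or more. The indices are independent of the $z_i$, and the bound $M$ holds for every empirical distribution. Therefore
$$J:=\mathbf E\,K(z_1,z_1,z_2,z_2,\dots,z_s,z_s)\le2M.$$

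Let $T_n$ consist of $n$ independent instances from $D$, each with two independent noisy labels. Let $\kappa(T_n,x)$ be the relative entropy of the true law of two further labels at $x$ with respect to their predicted law given $T_n$. The chain rule gives $J=\sum_{n<s}\mathbf E\,\kappa(T_n,x)$. Choose $n<s$ such that $T=T_n$ satisfies
$$\mathbf E\,\kappa(T,x)\le2M/s.\tag{4}$$

*Averaging the posterior.* Let $\mathcal Q=\mathbf E\,\mathcal P_T$. If the labels of $T$ were generated by the Bayesian model, this average would be $\mathcal P$. The data processing inequality therefore gives
$$\mathrm{KL}(\mathcal Q\|\mathcal P)\le J\le2M.\tag{5}$$

The predicted probability that the first label at $x$ is 1 equals $\int p(x)\,d\mathcal P_T$. The predicted probability that both are 1 equals $\int p(x)^2\,d\mathcal P_T$. By Pinsker's inequality, suppressing the argument $x$,
$$\int(p-g)^2d\mathcal P_T=\Big(\int p^2d\mathcal P_T-g^2\Big)-2g\Big(\int p\,d\mathcal P_T-g\Big)\le3\sqrt{\kappa/2}.$$

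Let $u(x)$ be the probability that a rounded draw from $\mathcal Q$ differs from $f(x)$. Such an error requires $|p(x)-g(x)|\ge\gamma/2$. Hence $u(x)\le12\gamma^{-2}\,\mathbf E_T\sqrt{\kappa/2}$, and (4) gives
$$\mathbf E_x\,u(x)^2\le\frac{144M}{\gamma^4s}.$$

*Returning to the prior.* The majority of three rounded draws from $\mathcal Q$ errs at $x$ with probability at most $3u(x)^2$. Put $\epsilon=864(M+1)/(\gamma^4s)$, and let $A$ be the event that this majority has error at most $\epsilon$. Markov's inequality gives $\mathcal Q^{3}(A)\ge1/2$. By (5) and data processing,
$$6M\ge\mathrm{KL}(\mathcal Q^3\|\mathcal P^3)\ge\tfrac12\ln\frac1{\mathcal P^3(A)}-\ln2.$$
But $\mathcal P^3(A)=\mathcal W\{h:D(h\ne f)\le\epsilon\}$, and neither $\mathcal W$ nor $\epsilon$ depends on $f$ or $D$. Thus $R_\epsilon\le12M+2$, while $\epsilon m\le C(M+1)$. ∎

For comparison, consider the learner that predicts $h^\eta$, where $h\in\mathcal F$ minimizes empirical error. By the bound of [15] quoted in the introduction, its cumulative excess log loss is $O(d\ln^2m)$. When $R=\infty$, Theorem 2 says that every prior has worst-case loss linear in $m$.

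## 6 Bounding the mistakes by the excess information

**Theorem 3.** *For every $\beta_0$-prior, every $f$ and $D$, and every $m\ge1$,*
$$\sum_{n<m}\mathrm{Bayes}_n\le\frac{2I_m}{\gamma^2},\qquad \mathrm{Gibbs}_m\le\frac1\gamma\sqrt{\frac{I_m}{2m}}.$$
*If $R<\infty$, the $\beta_0$-prior $\mathcal W^*$ satisfies, for all $f\in\mathcal F$, $D$ and $m$,*
$$I_m\le C(R+1)\ln\Big(2+\frac m{R+1}\Big).$$

**Proof.** The Bayes algorithm can err at $x$ only if $|\hat p_S(x)-f^\eta(x)|\ge\gamma/2$. The corresponding relative entropy is then at least $\gamma^2/2$. This proves the first inequality.

For the second, compare two laws of $(S_m,h)$. In the first, the sample comes from $f^\eta$ and $h$ is drawn from the posterior. In the second, $h$ is drawn from the prior and the sample comes from $h^\eta$. The conditional law of $h$ given the sample is the same in both, so their relative entropy is $I_m$.

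Let $W$ be the fraction of sample labels that disagree with $f$, and put $Z=\eta+\gamma D(h\ne f)-W$. Under the second law, Hoeffding's lemma applied conditionally on $h$ gives $\ln\mathbf Ee^{\lambda Z}\le\lambda^2/(8m)$. Under the first, $\mathbf EZ=\gamma\,\mathrm{Gibbs}_m$. The variational inequality for relative entropy yields
$$\lambda\gamma\,\mathrm{Gibbs}_m\le I_m+\lambda^2/(8m),$$
and we optimize over $\lambda>0$.

The last claim follows from (1) and (3) with $j=\lceil\log_2(2+m/(R+1))\rceil$. ∎

## 7 Lower bounds on the mistakes for every prior

Large excess information does not by itself force mistakes, since a badly calibrated posterior may still have the right majority. A separate argument is needed. We state it for a random sample size so that it covers both instantaneous and cumulative mistakes.

**Theorem 4.** *Let $\beta\ge\beta_0$ and $m\ge2$, and let $\pi$ be any distribution on $\{m,\dots,2m\}$. Every $\beta$-prior, even one that depends on $m$ and $\pi$, satisfies*
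$$\sup_{f\in\mathcal F,\,D}\ \sum_n\pi(n)\,\mathrm{Bayes}_n\ \ge\ \min\Big\{c,\ \frac{cR/\beta-1}{m}\Big\}.$$

**Proof.** Let $\epsilon$ be the left side, and put $k=\lfloor256\,\epsilon m/(\eta\gamma)\rfloor+1$. If $k>m$, then $\epsilon\ge\eta\gamma/256$ and we are done. Assume $k\le m$.

Fix an instance $z_0$. Let $\mathcal W$ be the average of the conditional distributions $\mathcal P(\,\cdot\mid h(z_0)=b)$, over those $b\in\{0,1\}$ for which they are defined. Any posterior based only on examples at $z_0$ is a mixture of these, and so is at most $2\mathcal W$. We shall verify the hypothesis of Lemma 1 for $\mathcal W$.

Fix $f$ and $D$, and draw $z_1,\dots,z_k$ independently from $D$. Generate instances by choosing each index $1,\dots,k$ with probability $1/m$, and index $0$ otherwise. Draw a sample of size $n\sim\pi$ in this way. By symmetry,
$$\epsilon\ge\frac km\Pr[\text{Bayes errs on }z_1].\tag{6}$$

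Let $A$ be the event that index 1 is chosen exactly once and that its label is flipped. For every $n$ in the given range, $A$ has probability
$$\eta\,\frac nm\Big(1-\frac1m\Big)^{n-1}\ge\frac\eta{16}.$$
Condition on $A$ from now on. Let $S$ be the rest of the sample. It is independent of $z_1$, which still has law $D$.

Put $v=\mathcal P_S\{h:h(z_1)\ne f(z_1)\}$. After the flipped example is included, the wrong and right labels at $z_1$ have weights proportional to $v$ and $(1-v)e^{-\beta}$. Since $\beta\ge\beta_0$, the Bayes algorithm errs with probability at least $1/2$ whenever $v\ge\eta$. By (6),
$$\Pr[v\ge\eta]\le\frac{32\,\epsilon m}{\eta k}\le\frac\gamma8.$$
Consequently
$$\mathbf E\int D(h\ne f)\,d\mathcal P_S=\mathbf Ev\le\frac12-\frac{3\gamma}8.$$
Let $G=\{h:D(h\ne f)\le1/2-\gamma/4\}$. Markov's inequality gives $\mathbf E\,\mathcal P_S(G)\ge\gamma/4$.

The expected number of examples in $S$ with nonzero index is at most $(2m-1)(k-1)/(m-1)\le3k$. This number exceeds $24k/\gamma$ with probability at most $\gamma/8$. Hence some $S$ has at most $24k/\gamma$ such examples and satisfies $\mathcal P_S(G)\ge\gamma/8$. Each of these examples increases the posterior density by a factor of at most $e^\beta$. Removing them gives
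$$\mathcal W(G)\ge\frac\gamma{16}\,e^{-24\beta k/\gamma}.$$

This holds for all $f$ and $D$. Lemma 1, with $\alpha=\gamma/2$ and $t=\lceil8\gamma^{-2}\ln4\rceil$, now gives $R\le C\beta k\le C'\beta(\epsilon m+1)$. Solving for $\epsilon$ completes the proof. ∎

A point mass $\pi$ gives a lower bound on the learning curve. A uniform $\pi$ shows that the worst-case expected number of mistakes in $2m+1$ trials is at least $\min\{cm,\,cR/\beta-1\}$. For $\beta=\beta_0$ and $m\ge R$, this matches Theorem 3 up to a logarithmic factor and an additive constant.

Let $m(\epsilon,\beta)$ be the least $m\ge2$ for which some $\beta$-prior has $\mathrm{Bayes}_m\le\epsilon$ for all $f\in\mathcal F$ and $D$. Theorems 3 and 4 give the following.

**Corollary 5.** *For every fixed $\epsilon<c$, we have $m(\epsilon,\beta_0)=\Theta(R+1)$, with constants depending only on $\epsilon$ and $\eta$.*

## 8 Comparison with the VC dimension

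Throughout this section, $\eta$ and a sufficiently small $\epsilon$ are fixed.

*Thresholds.* Thresholds on $N$ ordered points have VC dimension 1 and Littlestone dimension $\Theta(\log N)$. By (2), the Bayes algorithm with the correct noise model and the best prior needs $\Theta(\log N)$ examples. On the natural numbers $R=\infty$. There, for every finite $\beta\ge\beta_0$ and every $\beta$-prior, the worst-case mistake probability stays above a positive constant at all sample sizes.

*Singletons.* An infinite class can have finite $R$. For singletons, let the values $h(x)$ be independent and equal to 1 with probability $1/16$. With probability $1/16$ the hypothesis is correct at the positive point. Given this, Markov's inequality shows that its error is at most $1/4$ with probability at least $3/4$.

*Perceptrons.* Linear threshold functions on $\{0,1\}^N$ have VC dimension $N+1$. Their Littlestone dimension and the logarithm of their number are both $\Theta(N^2)$ [4,14]. Hence $R=\Theta(N^2)$, and we can determine the dependence on temperature.

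**Corollary 6.** *For perceptrons on $\{0,1\}^N$, uniformly over $\beta\ge\beta_0$,*
$$m(\epsilon,\beta)=\Theta(N+N^2/\beta).$$

**Proof.** The lower bound combines Theorem 4 with the $\Omega(d)$ lower bound that holds for every learning algorithm [1].

For the upper bound use the uniform prior on $\mathcal F$. The posterior minimizes the expected number of sample errors plus $1/\beta$ times its relative entropy from the prior. So its expected number of sample errors exceeds that of $f$ by at most $\ln|\mathcal F|/\beta$. The expected largest deviation between empirical and true error over $\mathcal F$ is $O(\sqrt{d/m})$ [1]. Therefore
$$\gamma\,\mathrm{Gibbs}_m\le O\big(\sqrt{d/m}\big)+\frac{\ln|\mathcal F|}{\beta m}.\qquad∎$$

Thus the optimal order of sample complexity requires temperature $1/\beta=O(1/N)$, however the distribution on hypotheses is chosen. Lowering the temperature has been observed to improve Bayesian prediction in practice [19]. Corollary 6 gives a worst-case setting in which this happens with an exactly correct likelihood, and in which no change of prior can replace it.

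## 9 Learning probabilistic concepts

Theorem 2 allows arbitrary priors, but log loss can charge an unbounded amount for a single surprise. One might hope that a model with probabilities very close to 0 and 1 could absorb a few large surprises and then estimate probabilities well. We show that changing to a bounded loss does not enlarge the family of learnable classes.

Let $\mathcal G\subseteq[a,1-a]^X$, with $a>0$, be a nonempty class of probabilistic concepts [11]. A target $g\in\mathcal G$ labels $x$ with 1 with probability $g(x)$. Write $\|p-g\|_D^2=\mathbf E_{x\sim D}(p(x)-g(x))^2$. For a prior $\mathcal P$, put
$$r(m)=\sup_{g\in\mathcal G,\,D}\ \frac1m\sum_{n<m}\mathbf E\,\|\hat p_{S_n}-g\|_D^2.$$

**Theorem 7.** *The following are equivalent.*

1. *Some prior on $[0,1]^X$ has $r(m)\to0$.*
2. *Some prior $\mathcal W$ satisfies $\inf_{g\in\mathcal G,\,D}\mathcal W\{p:\|p-g\|_D\le\epsilon\}>0$ for every $\epsilon>0$.*

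That the second condition implies the first is classical. Clip the functions drawn from $\mathcal W$ to $[a,1-a]$, which can only bring them closer to $g$. Then $\mathrm{KL}(g(x)\|p(x))\le(g(x)-p(x))^2/(a(1-a))$. The argument for (3) shows that the excess information is $o(m)$ uniformly, and Pinsker's inequality gives $r(m)\to0$. The converse is proved in the Appendix.

For $\mathcal G=\{f^\eta:f\in\mathcal F\}$, the second condition holds exactly when $R<\infty$. One direction is (1), and the other follows by taking $\epsilon=\gamma/4$ and rounding. In particular, no prior has $r(m)\to0$ for the nondecreasing functions from the natural numbers to $[1/4,3/4]$, since they include noisy thresholds. This class is nevertheless learnable uniformly over all distributions [11].

## 10 Conclusions and future research

Without noise, a Bayesian learner discards every hypothesis that contradicts the data, and the VC dimension limits the harm done by a poor prior. With noise it can only discount hypotheses. Good worst-case performance then requires a distribution that puts substantial mass near every target, under every instance distribution at once. The representation dimension measures the cost of this requirement.

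Three questions remain open.

*Exact mistake bounds.* Theorem 2 is tight up to constants, but our bounds on cumulative mistakes differ by a logarithmic factor. Is $\Psi_m$ also their correct order?

*Rates for unrestricted models.* Theorem 7 is qualitative. We do not know whether every prior on $[0,1]^X$ needs $\Omega(R)$ examples to achieve a fixed small squared error.

*Priors that use the instances.* Knowledge of $D$ removes the obstruction. It would be useful to know how little dependence on the instances suffices to restore the VC dimension.

## Appendix

We prove that the first condition of Theorem 7 implies the second. Fix a prior $\mathcal P$ with $r(m)\to0$. An undefined prediction is counted as having absolute error 1. For $p\in[0,1]^X$ let
$$U_p=\{x:a/2\le p(x)\le1-a/2\}.$$
We first condition on a short sample that makes $U_p$ large. We then show that the resulting posterior approximates every target with probability bounded below.

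**Lemma 8.** *For every $\delta>0$ there is an $n_0$ with the following property. For every distribution $D_0$ there is a sample $S$ of size at most $n_0$ whose posterior is defined and satisfies $\int D_0(X\setminus U_p)\,d\mathcal P_S\le\delta$.*

**Proof.** Fix $g\in\mathcal G$ and $k\ge2$, and write $r=r(2k+1)$. Draw $z_1,\dots,z_k$ independently from $D_0$, and sample from their empirical distribution by choosing uniform indices. Let $\rho_n$ be the expected squared error after $n$ examples, averaged over the $z_i$. Since $\sum_{n\le2k}\rho_n\le(2k+1)r$, some $n\in\{k,\dots,2k-1\}$ has $\rho_n+\rho_{n+1}\le5r$. By symmetry, these errors may be evaluated at $x=z_1$.

Let $S$ be a sample of size $n$ conditioned to miss index 1. This event has probability at least $1/16$, and $S$ is independent of $x$. Given the $z_i$, a sample of size $n+1$ contains index 1 exactly once, with label 1, with probability at least $a/16$. On that event the rest of the sample is distributed as $S$.

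Put $\mu_1=\hat p_S(x)$ and $\mu_2=\hat p_{S+(x,1)}(x)$. It follows that
$$\mathbf E(\mu_1-g(x))^2\le80r,\qquad\mathbf E(\mu_2-g(x))^2\le80r/a.$$
When the posteriors are defined, $\int p(x)^2d\mathcal P_S=\mu_1\mu_2$. Suppressing $x$, we get
$$\int(p-g)^2\,d\mathcal P_S=\mu_1(\mu_2-g)-g(\mu_1-g)\le|\mu_2-g|+|\mu_1-g|.$$
The inequality between the outer expressions also holds in the undefined cases, if the left side is set to 1 when $\mathcal P_S$ is undefined. Hence
$$\mathbf E\int\|p-g\|_{D_0}^2\,d\mathcal P_S\le18\sqrt{r/a}.$$

Choose $k$, independently of $D_0$, so that the right side is less than $\min\{1,\delta a^2/4\}$. Some $S$ attains this bound, and its posterior must be defined. Outside $U_p$ we have $|p-g|>a/2$, so this $S$ proves the lemma with $n_0=2k$. ∎

**Lemma 9.** *For every $0<\delta\le1/20$ and every $n_0$ there is a constant $K$ with the following property. Let $\mathcal Q=\mathcal P_S$, where $|S|\le n_0$. Let $g\in\mathcal G$, and suppose that $\int D(X\setminus U_p)\,d\mathcal Q\le\delta$. Then some probability measure $\mathcal Q'\le K\mathcal Q$ has a mean $\bar p$ with $\|\bar p-g\|_D^2\le12\delta$.*

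**Proof.** Draw $p$ from $\mathcal Q$ conditioned on $D(U_p)\ge1-2\delta$. This event has probability at least $1/2$. Let $D_p=D(\,\cdot\mid U_p)$.

Let $x_1,\dots,x_n$ be the instances of $S$. For an integer $M\ge\max\{1,2n_0\}$, consider the instance distribution that chooses each $x_i$ with probability $1/M$ and otherwise draws from $D_p$. Take a sample labeled by $g$, of size $N$ uniform on $\{M,\dots,2M-1\}$.

Consider the event that each of the $n$ special components is chosen exactly once and receives the label it has in $S$. For every $p$ and $N$, this event has probability at least
$$\frac{N!}{(N-n)!\,M^n}\Big(1-\frac nM\Big)^{N-n}a^n\ \ge\ \Big(\frac{a}{2e^4}\Big)^{n_0}=:b.$$
On this event the sample consists of $S$ together with a sample $T$ of $N-n$ independent examples from $D_p$ and $g$. The component $D_p$ has weight at least $1/2$, so the definition of $r$ gives
$$\mathbf E\,\|\hat p_{S+T}-g\|_{D_p}^2\le4r(2M)/b.$$
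Choose $M$ so that the right side is at most $\delta$. This choice does not depend on $S$, $g$ or $D$. Restoring the mass outside $U_p$ gives $\mathbf E\|\hat p_{S+T}-g\|_D^2\le3\delta$. Hence, with probability at least $3/4$,
$$\|\hat p_{S+T}-g\|_D^2\le12\delta.\tag{7}$$

Let $w(T)$ be the $\mathcal Q$-probability of the functions $q$ for which $U_q$ contains every instance of $T$. Fix $N$ and average over $p$. The law of the instances of $T$ then has density at most $2\cdot2^{2M}w(T)$ with respect to $D^{N-n}$. So with probability at least $3/4$,
$$w(T)>2^{-2M-3}.\tag{8}$$

Choose a $T$ satisfying both (7) and (8). Then
$$\int L_q(T)\,\mathcal Q(dq)\ge(a/2)^{2M}\,2^{-2M-3}=:1/K.$$
Since likelihoods are at most 1, the posterior $\mathcal Q'=\mathcal P_{S+T}$ is at most $K\mathcal Q$. By (7) its mean has the required accuracy. ∎

**Completion of the proof of Theorem 7.** Fix $0<\delta\le1/20$. Take $n_0$ from Lemma 8 applied to $\delta/2$, take $K$ from Lemma 9, and let $t=\lceil1/\delta\rceil$. Write
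$$B(g,D)=\{p:\|p-g\|_D^2\le26\delta\}.$$

Consider finitely many pairs $(g_j,D_j)$, with any probability weights $\lambda_j$. Apply Lemma 8 to $D_0=\sum_j\lambda_jD_j$, obtaining $\mathcal Q=\mathcal P_S$. By Markov's inequality, pairs of total weight at least $1/2$ satisfy the hypothesis of Lemma 9.

For each such pair, the average of $t$ independent draws from the corresponding $\mathcal Q'$ has expected squared error at most $12\delta+1/(4t)\le13\delta$. It therefore lies in $B(g_j,D_j)$ with probability at least $1/2$. Let $\mathcal W$ be the law of the average of $t$ independent draws from $\mathcal Q$. Since $\mathcal Q'\le K\mathcal Q$,
$$\sum_j\lambda_j\,\mathcal W(B(g_j,D_j))\ge K^{-t}/4.$$

The weights were arbitrary, and there are only finitely many patterns of membership in the listed sets. By the finite minimax theorem, some prior gives mass at least $K^{-t}/4$ to each of them.

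Because $X$ is countable, $[0,1]^X$ is compact and metrizable, and every $B(g,D)$ is closed. The space of priors is thus weakly compact, and each condition $\mathcal W(B(g,D))\ge K^{-t}/4$ defines a closed subset of it. We have shown that any finitely many of these subsets intersect. Hence one prior $\mathcal W_\delta$ satisfies all the conditions. A mixture of the $\mathcal W_\delta$, with positive weights along a sequence $\delta\to0$, satisfies the second condition of the theorem. ∎

## References

[1] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations.* Cambridge University Press, 1999.

[2] A. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In *Bayesian Statistics 6*, 1998.

[3] A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of pure private learners. *Journal of Machine Learning Research* 20, 2019.

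[4] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing* 44, 2015.

[5] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 1997.

[6] S. Ghosal, J. Ghosh and A. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics* 28, 2000.

[7] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning* 66, 2007.

[8] D. Haussler. A general minimax result for relative entropy. *IEEE Transactions on Information Theory* 43, 1997.

[9] D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14:83–113, 1994.

[10] D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25, 1997.

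[11] M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences* 48, 1994.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[13] R. Livni and S. Moran. A limitation of the PAC-Bayes framework. In *NeurIPS*, 2020.

[14] W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, vol. 1, MIT Press, 1994.

[15] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics* 34, 2006.

[16] S. Moran, H. Schefler and J. Shafer. The Bayesian stability zoo. In *NeurIPS*, 2023.

[17] L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 1965.

[18] Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. In *ICML*, 2015.

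[19] F. Wenzel et al. How good is the Bayes posterior in deep neural networks really? In *ICML*, 2020.

[20] X. Zhu, M. Ohannessian and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
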